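# CHAPTER 1

Claude

*Autonomous unpublished manuscript*

# PIPELINED BELIEF PROPAGATION ON TREES

## 1.1 Introduction

The Sum-Product algorithm finds every marginal of a tree-structured model by sending one message in each direction over each edge [1]. When the nodes are separate devices, as in a sensor network [2], its running time is set by the links. A message is a vector of $D$ numbers, and in general a node needs all of an incoming message to produce one entry of an outgoing one. In a tree of diameter $d$ whose links carry $B$ bits per round, a delay of about $D/B$ rounds is therefore paid $d$ times.

Several algorithms use shorter messages. Stochastic Belief Propagation (BP) [3] sends $\mathcal O(\log D)$ bits per iteration, at the price of a polynomial convergence rate. The $K$-Projected BP algorithm of [4] sends $K$ entries per iteration and was designed to avoid this slowdown. On a tree it finishes within $\frac d2\lceil \frac DK\rceil$ iterations [4, Theorem 1.4.12], so the product of distance and message length remains. On a chain, one can instead multiply the kernels together in pairs, as in [5], but this requires transmitting $D\times D$ matrices. To our knowledge, the resulting worst-case bounds, about $dD/B$ and $d+D^2/B$ rounds, were the best known. There is also evidence that the product is unavoidable. Langberg, Li, Mani Jayaraman, and Rudra [6] proved that, for a chain of $d\le D$ matrices over $\mathbb F_2$, passing the partial product from node to node is optimal.

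In this chapter, we show that for probabilistic inference the product can be replaced by a sum. Consider any factor tree with $n$ nodes and positive kernels of dynamic range at most $\rho$. For every $\zeta\in(0,1]$, all marginals can be computed to relative error $\varepsilon$ in

$$(1+\zeta)\,d+\Big\lceil \frac DB\Big\rceil\Big(\frac{\log (nD\rho/\varepsilon)}{\zeta}\Big)^{\mathcal O(1)}$$

rounds. No contraction or mixing assumption is made. Every algorithm needs $d-2+\Omega(D/B)$ rounds, so the bound is optimal up to the logarithmic factors on its second term. In particular, when $d$ exceeds $D$ by a polylogarithmic factor, links carrying one bit per round are asymptotically as fast as links of unlimited capacity.

Our method summarizes whole stretches of the tree by sparse matrices, and then corrects the errors of those summaries. The summaries are the singular value sparsifiers of Ahmadinejad, Peebles, Pyne, Sidford, and Vadhan [7]. Correcting a hierarchy of sparse products by Richardson iteration follows [8, 9] and, most closely, the shortcut construction of Chen, Hoza, Lyu, Tal, and Wu [10]. These tools need a scaling of the kernels that depends on the very messages we want. We obtain it by doubling; a different bootstrap of scalings and solvers appears in [11]. To hide the remaining latency, we combine these scalings with a linear form of the parareal iteration [12] and with heavy paths [13].

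In Section 1.2, we give the model. In Section 1.3, we prove lower bounds, including one showing that $K$-Projected BP really does pay the product. In Section 1.4, we develop the tools for chains. In Section 1.5, we present the algorithm, which we call Pipelined BP, and prove the main result, Theorem 1.5.2. Section 1.6 concludes.

## 1.2 Basics of Inference over Limited Links

We use the notation of [4]. A factor tree has variable nodes $v$, each taking $D\ge2$ values, and function nodes $f$ of any degree, with positive kernels $\psi_f$. It has $n\geq 2$ nodes and diameter $d$, counted in edges. The distribution is $\mathrm P\propto\prod_f\psi_f$, and the Sum-Product updates, normalized to sum to one, are

$$\theta_{f\to v}(X_v)\propto\sum_{X_u:\,u\in\mathcal N_f\setminus v}\psi_f(\mathcal N_f)\prod_{u\in\mathcal N_f\setminus v}\mu_{u\to f}(X_u),\qquad \mu_{v\to f}\propto\prod_{g\in\mathcal N_v\setminus f}\theta_{g\to v}.$$

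The belief at $v$ is the normalized product of its incoming messages.

The *range* of a positive array is the ratio of its largest entry to its smallest. Every kernel has range at most $\rho$. Inequalities, products, quotients, and square roots of vectors are entrywise. We write $u\approx_\varepsilon u'$ if $e^{-\varepsilon}u'\le u\le e^{\varepsilon}u'$. An algorithm is *$\varepsilon$-accurate* if every variable node outputs $\hat{\mathrm P}_{X_v}\approx_\varepsilon\mathrm P_{X_v}$.

Each node is a processor. All processors know the tree and the parameters, but $\psi_f$ is known only to $f$. In one synchronous round, each edge carries $B\ge1$ bits in each direction. As in [6], local computation takes no rounds; we discuss its cost in Section 1.5.3. Let $\bar D=\lceil D/B\rceil$. By relaying, $cD$ bits cross $k$ links in at most $k+\lceil c\rceil\bar D$ rounds.

We first check that small local errors are harmless, using the dynamic range argument of [14]. Call a family of probability vectors on the directed edges *$\eta$-consistent* if each is within $\ell_1$ distance $\eta$ of the Sum-Product update of its incoming vectors.

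**Lemma 1.2.1.** *Let $0<\varepsilon\le1$ and $\eta=\varepsilon/(4n\rho D)$. The beliefs of an $\eta$-consistent family are $\varepsilon$-accurate.*

*Proof.* Measure the distance between positive vectors by the logarithm of the range of their quotient. For either update, the distance between outputs is at most the sum of the distances between inputs.

The output of a function node update has entries at least $1/(\rho D)$. An $\ell_1$ error $\eta$ in it therefore changes each entry by a factor within $1\pm\rho D\eta$. An $\ell_1$ error $\eta$ in a variable to function message changes each unnormalized output of the receiving node by a factor within $1\pm\rho\eta$. Either error adds at most $4\rho D\eta$ to the distance. Each edge contributes once to the belief at a given node, so this belief is within distance $\varepsilon$ of the marginal. Both sum to one, and the claim follows. ■

## 1.3 Limits on the Speed of Inference

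For the next theorem, let $D\ge4$ be even, and consider the path $f_0,v_1,f_1,\dots,v_k,f_k$, with $d=2k\ge6$ and $\psi_{f_k}\equiv1$.

**Theorem 1.3.1.** *Let $\rho=3dD$ and $\varepsilon=1/4$.*

1. *Any algorithm that is $\varepsilon$-accurate with probability at least $1/2$ on every input needs at least $d-2+(D/2-1)/B$ rounds.*
2. *On some input, $K$-Projected BP needs more than $(d/2-2)(D-1)/K$ iterations to become $\varepsilon$-accurate.*

*Proof.* For the first part, group the values into pairs, and let $\psi_{f_0}$ equal $(3,1)$ or $(1,3)$ on each pair, independently and uniformly. Let the pairwise kernels equal $1$ on the diagonal and $1/(dD)$ elsewhere. Each of them mixes a message with the uniform distribution, giving the latter weight at most $1/d$. Hence the marginal of $v_k$ has ratio at least $5/3>e^{2\varepsilon}$ within each pair, and an accurate output reveals all $D/2$ choices. After $T$ rounds, this output depends on $\psi_{f_0}$ only through the bits that $f_0$ sent in its first $T-d+2$ rounds. Success with probability $1/2$ thus requires $B(T-d+2)\ge D/2-1$.

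For the second part, recall how $K$-Projected BP works. It keeps an estimate $\hat\mu_{v\to f}$, initially uniform. Each iteration computes $\mu_{v\to f}$ from the previous estimates, and copies into $\hat\mu_{v\to f}$ the $K$ entries at which the two differ most.

Let $\omega=1/(3d)$, $a_1=-a_2=1-2\omega$, and $a_y=(-1)^{y+1}(1-\omega)$ for $y\ge3$. Take $\psi_{f_0}=(3,1,3,1,\dots)$. For $1\le j<k$, with $x$ the value of $v_j$ and $y$ that of $v_{j+1}$, take

$$\psi_{f_j}(1,y)=\frac{1+a_y}2,\qquad \psi_{f_j}(2,y)=\frac{1-a_y}2,\qquad \psi_{f_j}(x,y)=\frac\omega D\quad(x\ge3).$$

An input $\mu$ produces the normalized output $(1+\tau a_y)/D$, where

$$\tau=\frac{\mu(1)-\mu(2)}{\mu(1)+\mu(2)+(2\omega/D)\sum_{x\ge3}\mu(x)}.$$

For exact messages, $\mu(1)+\mu(2)=2/D$. The quantity $(\mu(1)-\mu(2))/(\mu(1)+\mu(2))$ starts at $1/2$, and each kernel multiplies it by at least $1-1/d$. It ends at $1/4$ or more, so a uniform belief at $v_k$ is not accurate.

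Let $t_j$ be the first iteration in which entry 1 or 2 of $\hat\mu_{v_j\to f_j}$ leaves $1/D$. Through iteration $t_j$, the next estimate $\hat\mu_{v_{j+1}\to f_{j+1}}$ stays uniform. In iteration $t_{j+1}$, its entry 1 or 2 is copied with $\tau\ne0$. Every entry $y\ge3$ still equal to $1/D$ has a strictly larger difference, and so is copied too. At least $D-1$ entries have then changed, which gives $t_{j+1}-t_j\ge(D-1)/K$. The belief at $v_k$ is uniform through iteration $t_{k-1}$, and the bound follows. ■

The restriction to trees is also necessary, by a standard reduction.

**Claim 1.3.2.** *On a factor graph that is a four-cycle, with $\rho=D^3$, any algorithm that is $\frac14$-accurate with probability $2/3$ needs $\Omega(D^2/B)$ rounds.*

*Proof.* Let the two kernels take values $1$ and $D^{-3}$. In the first row, both equal $1$ only at $(1,1)$. Their other rows encode two sets. The first row of their entrywise product sums to between $1$ and $1+D^{-5}$. Another row sums to at least $1$ if the sets meet in it, and to at most $D^{-2}$ otherwise. Thus an accurate marginal decides disjointness on $D(D-1)$ elements. This requires $\Omega(D^2)$ bits [15] across a cut of two edges. ■

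## 1.4 Chains of Positive Matrices

Consider processors $0,\dots,L$ on a path, with $L\ge1$. Processor $0$ holds a positive vector $x_0$. Processor $i\ge1$ holds a $D\times D$ matrix $A_i$ with entries in $[1/\sigma,1]$, where $\sigma\ge2$. We want the vectors $x_i=A_ix_{i-1}$.

Let $\gamma=1/(3L)$. Unmarked norms are Euclidean norms and their operator norms. A computation on an interval of processors uses only the links inside it, so intervals that share only an endpoint can work simultaneously. All constants hidden in $\mathcal O$, poly, and polylog are absolute.

### 1.4.1 Balancing

Fix an interval $[a_0,b_0]$. Its own forward and backward messages are

$$p_{a_0}=\mathbf 1,\quad p_i=A_ip_{i-1},\qquad q_{b_0}=\mathbf 1,\quad q_{i-1}=A_i^Tq_i.$$

These have range at most $\sigma$. We say that the interval is *balanced* if each of its processors holds vectors

$$w_i\approx_{\gamma/4}e^{-2\gamma i}\sqrt{q_i/p_i},\qquad s_i\approx_{\gamma/4}\sqrt{p_iq_i},\tag{1.1}$$

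together with those of its left neighbor in the interval. They have range at most $2\sigma$, and can be stored in floating point with $\mathcal O(\log(\sigma DL))$ bits per entry. For a subinterval $J=[a,b]$ with $a<b$, define

$$M_i=\operatorname{diag}(w_i)\,A_i\operatorname{diag}(w_{i-1})^{-1},\qquad N_J=M_b\cdots M_{a+1}.$$

Call a nonnegative matrix $N$ *admissible* for $J$ if $Ns_a\le e^{-\gamma}s_b$ and $N^Ts_b\le e^{-\gamma}s_a$. By the Schur test, this implies $\|N\|\le e^{-\gamma}$. A product of admissible matrices for adjacent intervals is admissible for their union.

**Lemma 1.4.1.** *The matrix $N_J$ is admissible, and each of its entries is at least $1/(11D\sigma^4)$.*

*Proof.* With equality in (1.1), we would have $M_is_{i-1}=e^{-2\gamma}s_i$ and $M_i^Ts_i=e^{-2\gamma}s_{i-1}$. Each identity involves four approximate vectors, so

$$e^{-3\gamma}s_i\le M_is_{i-1}\le e^{-\gamma}s_i,\qquad e^{-3\gamma}s_{i-1}\le M_i^Ts_i\le e^{-\gamma}s_{i-1}.$$

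This gives admissibility. It also gives $N_J^TN_Js_a\ge e^{-2}s_a$, so $\|N_J\|\ge1/e$ and some entry is at least $1/(eD)$. The product $A_b\cdots A_{a+1}$ has range at most $\sigma^2$, since its row index enters only through $A_b$ and its column index only through $A_{a+1}$. Hence $N_J$ has range at most $4\sigma^4$, and $4e<11$. ■

### 1.4.2 Sparse Summaries

For $\|N\|<1$, define

$$R_N=I-N^TN,\qquad C_N=I-NN^T,\qquad \|E\|_N=\|C_N^{-1/2}ER_N^{-1/2}\|.$$

An error that is small in this norm is especially small in the directions that $N$ nearly preserves. The singular value decomposition shows that

$$N^TC_N^{1/2}=R_N^{1/2}N^T.\tag{1.2}$$

For admissible $N$, both $R_N$ and $C_N$ lie between $\gamma I$ and $I$, so $\|E\|\le\|E\|_N\le\|E\|/\gamma$.

We use the following result. It is the singular value sparsification theorem of [7, Section 4], applied to the undirected bipartite graph with weight matrix $F$. The superscript $+$ denotes the pseudoinverse.

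**Theorem 1.4.2** ([7]). *Let $F$ be a $D\times D$ matrix with entries in $\{0,\dots,U\}$, row sums $r$, and column sums $c$, and let $0<\delta<1$. There is a nonnegative $\tilde F$ with the same row and column sums, and at most $D\delta^{-2}\operatorname{polylog}(DU/\delta)$ nonzero entries, such that for all $x,y$,*

$$|y^T(\tilde F-F)x|^2\le\delta^2\; y^T\big(\operatorname{diag}(r)-F\operatorname{diag}(c)^+F^T\big)y\;\cdot\; x^T\big(\operatorname{diag}(c)-F^T\operatorname{diag}(r)^+F\big)x.$$

The next lemma gives versions of the composition rules of [7]. We include the short proofs.

**Lemma 1.4.3.** *Let $N,N',N_1,N_2$ have norm less than one.*

1. *If $\|N'-N\|_N\le\delta$, then $\|E\|_N\le(1+2\delta)\|E\|_{N'}$ for every $E$.*
2. *If $\|E_j\|_{N_j}\le\delta$ for $j=1,2$, then $\|(N_2+E_2)(N_1+E_1)-N_2N_1\|_{N_2N_1}\le\delta+\delta^2$.*

*Proof.* Write $N'=N+C_N^{1/2}ZR_N^{1/2}$ with $\|Z\|\le\delta$. By (1.2),

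$$R_{N'}\preceq R_N^{1/2}(I-N^TZ-Z^TN)R_N^{1/2}\preceq(1+2\delta)R_N.$$

Likewise $C_{N'}\preceq(1+2\delta)C_N$, which proves the first part.

For the second, fix $x,y$, and let

$$a_1=\|R_{N_1}^{1/2}x\|,\quad a_2=\|R_{N_2}^{1/2}N_1x\|,\quad b_1=\|C_{N_1}^{1/2}N_2^Ty\|,\quad b_2=\|C_{N_2}^{1/2}y\|.$$

Then $a_1^2+a_2^2=x^TR_{N_2N_1}x$ and $b_1^2+b_2^2=y^TC_{N_2N_1}y$. Also,

$$|y^T(N_2E_1+E_2N_1+E_2E_1)x|\le\delta(a_1b_1+a_2b_2)+\delta^2a_1b_2.$$

The Cauchy–Schwarz inequality completes the proof. ■

**Lemma 1.4.4.** *If $N$ is admissible for $[a,b]$ and $0<\delta\le1/2$, there is an admissible $\tilde N$ with $\|\tilde N-N\|_N\le\delta$ that can be described in $D\delta^{-2}\operatorname{polylog}(\sigma DL/\delta)$ bits.*

*Proof.* Let $\nu=\gamma\delta/(5D)$. We modify $N$ in three steps.

First, round the entries of $\operatorname{diag}(s_b)N\operatorname{diag}(s_a)$ down to multiples of $\nu\min s_a\min s_b$, and call the result $F$. In these units, its entries are integers at most $4\sigma^2/\nu$.

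Second, apply Theorem 1.4.2 to $F$ with error $\delta/5$, and undo the diagonal scaling. Admissibility gives $r\le s_b^2$ and $c\le s_a^2$. Replacing $r,c$ by $s_b^2,s_a^2$ only increases the two quadratic forms in the theorem, and turns them into the forms $C$ and $R$ of the rescaled $F$.

Third, round the entries down to multiples of $\nu$.

Every step preserves admissibility, and has error at most $\delta/5$ in the norm of the matrix it starts from. By Lemma 1.4.3, the total error is at most $\delta$. ■

Now take a subinterval of a balanced interval, relabel it $[0,\ell]$, and let $m=\lceil\log_2\ell\rceil$. For $0\le j\le m$, cut it at the multiples of $2^j$ to obtain the *intervals of level $j$*. An interval of positive level has either one child or two, a left child $J'$ and a right child $J''$.

Fix $\delta\le1/(100(m+1)^2)$. The right endpoint of each interval $J$ stores a *summary* $\tilde N_J$, with an associated error $E_J$:

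- At level zero, $\tilde N_J=M_i+E_J$ comes from applying Lemma 1.4.4 to $M_i$.
- With two children, $\tilde N_J=\tilde N_{J''}\tilde N_{J'}+E_J$ comes from applying Lemma 1.4.4 to the product.
- With one child, the summary is copied and $E_J=0$.

**Lemma 1.4.5.** *At level $j$, we have $\|\tilde N_J-N_J\|_{N_J}\le2(j+1)\delta$ and $\|E_J\|_{N_J}\le2\delta$. All summaries can be built in $(m+1)\big(\ell+\bar D\delta^{-2}\operatorname{polylog}(\sigma DL/\delta)\big)$ rounds.*

*Proof.* We use induction on $j$, and only the case of two children needs an argument. By Lemma 1.4.3, their product has error at most

$$2j\delta+4j^2\delta^2\le(2j+\tfrac12)\delta\le\tfrac14.$$

The same lemma then gives $\|E_J\|_{N_J}\le\frac32\delta$, and both bounds follow. To build a level, each left child $[a,c]$ sends its summary and $s_a$ to the right endpoint of its parent. These transfers use disjoint links. ■

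### 1.4.3 Accurate Messages from Inaccurate Summaries

The summaries are too crude to serve as answers. However, they let us reduce the residual of a proposed answer by a constant factor.

**Lemma 1.4.6.** *Suppose the following are true:*

- *The interval $[a,b]$, of length $\ell$, lies in a balanced interval.*
- *Processor $a$ holds a real vector $z_a$ with $\|z_a\|\le2$.*

*Then, for $0<\xi\le1$, every processor $i$ in $(a,b]$ can obtain $N_{[a,i]}z_a$ with Euclidean error at most $\xi$ in $(\ell+\bar D)\operatorname{polylog}(\sigma DL/\xi)$ rounds.*

*Proof.* Relabel the interval $[0,\ell]$, and build summaries with $\delta=1/(100(m+1)^2)$. For a sequence $v=(v_1,\dots,v_\ell)$, with the convention $v_0=0$, define

$$(Hv)_i=v_i-M_iv_{i-1},\qquad (Ev)_b=\sum_{J=[a,b]}E_Jv_a,$$

where the sum covers the intervals of all levels that end at $b$. We must solve $Hz=(M_1z_0,0,\dots,0)$. Note that $\|H\|\le2$ and $\|H^{-1}\|\le\ell$.

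*Step 1: two sweeps solve $(H-E)v=r$.* Going up the levels, set $r_{[i-1,i]}=r_i$ and $r_J=r_{J''}+\tilde N_{J''}r_{J'}$, or copy the value of an only child. Going down the levels, set $v_b=\tilde N_Jv_a+r_J$, where $J=[a,b]$ is the highest interval ending at $b$. Each level sends at most one vector over each link.

To verify this, let $\phi_J=\tilde N_Jv_a+r_J$ for every interval $J=[a,b]$. If $J$ has children $J'=[a,c]$ and $J''=[c,b]$, then $v_c=\phi_{J'}$, and hence $\phi_J=\phi_{J''}+E_Jv_a$. At level zero, $\phi_J=M_bv_{b-1}+r_b+E_Jv_{b-1}$. Combining these identities over the intervals ending at $b$ gives $v_b=M_bv_{b-1}+r_b+(Ev)_b$, as required.

*Step 2: an energy bound.* Abbreviate $R_J=R_{N_J}$ and $C_J=C_{N_J}$. Let $P_j$ map $v$ to the list of vectors $R_J^{1/2}v_a$, for the intervals $J=[a,b]$ of level $j$. Let $Q_j$ map a list $(u_J)$ to the sequence with $C_J^{1/2}u_J$ at the right endpoint of each such $J$, and zero elsewhere. We claim that

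$$\|P_jH^{-1}Q_k\|\le2\qquad\text{for all levels } j,k.\tag{1.3}$$

Let $v=H^{-1}Q_ku$, and first suppose $j\ge k$. Consider $J=[a,b]$ of level $j$, and let $u_{(J)}$ be the part of $u$ indexed by its subintervals of level $k$. Then $v_b=N_Jv_a+Xu_{(J)}$. The block of $X$ for a subinterval $[c,c']$ is $N_{[c',b]}C_{[c,c']}^{1/2}$, where $N_{[b,b]}=I$. The sum defining $XX^T$ telescopes to $C_J$. Therefore

$$v_b=N_Jv_a+C_J^{1/2}u'_J\qquad\text{with }\|u'_J\|\le\|u_{(J)}\|.$$

Expanding the squares and using (1.2), we have

$$\|v_b\|^2+\|R_J^{1/2}v_a-N_J^Tu'_J\|^2=\|v_a\|^2+\|u'_J\|^2.$$

Summing over level $j$ gives $\sum_J\|R_J^{1/2}v_a-N_J^Tu'_J\|^2\le\|u\|^2$. The triangle inequality now gives $\|P_jv\|\le2\|u\|$.

Next suppose $j<k$. Inside an interval $J=[a,b]$ of level $k$, we have $v_i=N_{[a,i]}v_a$ for $a\le i<b$. The contributions of its subintervals to $\|P_jv\|^2$ thus telescope to $\|v_a\|^2-\|N_Jv_a\|^2$. Hence $\|P_jv\|=\|P_kv\|$, and (1.3) follows from the previous case.

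*Step 3: the residual contracts.* Let $Q=[Q_0\ \cdots\ Q_m]$, and define the norm $\|r\|_*=\min\{\|u\|:Qu=r\}$. Since $\|Q_j\|\le1$ and $Q_0\succeq\sqrt\gamma\, I$,

$$\|r\|/\sqrt{m+1}\le\|r\|_*\le\|r\|/\sqrt\gamma.$$

By Lemma 1.4.5, $E=\sum_jQ_jZ_jP_j$ with $\|Z_j\|\le2\delta$. By (1.3), the operator norm of $EH^{-1}$ with respect to $\|\cdot\|_*$ is at most $4\delta(m+1)\le1/5$.

Given an estimate $z$ with residual $r$, add $(H-E)^{-1}r$ to it. The new residual is $r-(I-EH^{-1})^{-1}r$, whose norm is at most $\|r\|_*/4$. Processor $i$ computes its part of the residual from its exact matrix $M_i$ and its neighbor's estimate.

*Step 4: rounding.* Round the input, all transmitted vectors, and all increments to a grid of spacing $\xi'$. Neighbors then know each other's estimates exactly. The sweeps have $\mathcal O(m)$ stages, each of which adds two vectors multiplied by contractions. They therefore amplify rounding errors by at most $\operatorname{poly}(\ell)$, and each iteration gives

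$$\|r^{\rm new}\|_*\le\tfrac14\|r\|_*+\operatorname{poly}(DL)\,\xi'.$$

Start from zero and take $\xi'=\xi/\operatorname{poly}(DL)$. After $\mathcal O(\log(DL/\xi))$ iterations, the error is at most $\xi$. All vectors have norm at most $\operatorname{poly}(DL)$, so each transmitted entry has $\mathcal O(\log(DL/\xi))$ bits. ■

### 1.4.4 Computing the Balancing

Lemma 1.4.6 computes messages given a balancing, while (1.1) computes a balancing given messages. We break this circle by doubling the length of the interval.

**Lemma 1.4.7.** *An interval of length $\ell$ can be balanced in $(\ell+\bar D)\operatorname{polylog}(\sigma DL)$ rounds.*

*Proof.* We first observe that a balanced interval $[a,b]$ can propagate any positive vector $x$ with small relative error. Processor $a$ scales $w_ax$ by a power of two so that its norm lies in $[1,2]$, and broadcasts the exponent. By Lemma 1.4.1, all entries of the propagated vectors are at least $1/(11D\sigma^4)$. Apply Lemma 1.4.6 with error $\xi/(22D\sigma^4)$, and undo the scalings. Processor $i$ obtains a vector $\approx_\xi A_i\cdots A_{a+1}x$.

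The same holds from right to left for the transposed matrices, because admissibility and Lemma 1.4.1 are preserved by transposition. In that direction, processor $i$ does the work of position $i-1$, and finally hands the result to its left neighbor.

An interval of length one is balanced by the processor that holds its matrix. Split a longer interval at its midpoint, and balance the two halves simultaneously. Propagate $\mathbf 1$ through the left half, and the result through the right half, using $\xi=\gamma/20$. Nonnegative matrices preserve relative error, so every $p_i$ of the whole interval is obtained within $e^{\pm\gamma/10}$. Obtain every $q_i$ in the same way. These values give (1.1), with room for rounding.

All exponents have $\mathcal O(\log(\sigma DL))$ bits. There are $\lceil\log_2\ell\rceil$ levels of recursion, with four propagations per interval at each level. ■

## 1.5 Pipelined Belief Propagation

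We can now solve a chain in $L+\bar D$ rounds, up to logarithmic factors. It remains to remove those factors from the distance term, and to pass to trees.

### 1.5.1 Algorithm Description

We cut the chain into a few *windows*, each balanced separately, and cut the windows into shorter *segments*. Waves of successive corrections then travel down the chain. A wave crosses a segment by using its summary alone. The slower, accurate computation runs behind the wave, and its result joins the next one.

Number the segments $1,\dots,h$. Let $N_k$ be the product of the $M_i$ over segment $k$, in the balancing of its window, and let $\tilde N_k$ be its summary. Where one window meets the next, we must change scalings. If segment $k$ ends at such a point, let $\Gamma_k$ be $\operatorname{diag}(w^{\rm next}/w^{\rm previous})$, divided by its largest entry. Otherwise let $\Gamma_k=I$. The diagonal entries of $\Gamma_k$ lie in $[1/(4\sigma^2),1]$.

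Set $T_k=\Gamma_kN_k$ and $\tilde T_k=\Gamma_k\tilde N_k$. Let $y_0=w_0x_0/\|w_0x_0\|$ and $y_k=T_ky_{k-1}$. Algorithm 1.1 computes $y_k$ as a sum of waves $y_k^t$, starting from $y_0^0=y_0$, $y_0^t=0$ for $t>0$, and $y_k^{-1}=0$.

> **Algorithm 1.1: Pipelined BP on a chain.**
>
> **Data:** $x_0,A_1,\dots,A_L$
>
> **Result:** an estimate of a multiple of each $x_i$
>
> 1. Balance each window, and build the summary of each segment.
> 2. For $t=0,\dots,t_*$, once the left end of segment $k$ holds $y_{k-1}^t$:
>    - Relay $y_{k-1}^t$ to the right end.
>    - There, set $y_k^t=\tilde T_ky_{k-1}^t+(T_k-\tilde T_k)y_{k-1}^{t-1}$.
>    - Compute $T_ky_{k-1}^t$ by Lemma 1.4.6, for use in the next wave.
> 3. In each segment $k$, apply Lemma 1.4.6 to $\sum_{t\le t_*}y_{k-1}^t$.
> 4. Each processor $i\geq 1$ returns its vector divided by $w_i$.

**Lemma 1.5.1.** *Let $0<\zeta,\eta\le1$ and $\lambda=\log_2(\sigma DL/\eta)$. Suppose the following are true:*

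- *Processor $0$ holds $x_0$ at time $0$.*
- *Processor $i$ holds $A_i$ by time $i$.*

*Then by time $i+\mathcal O(\zeta L)+\bar D\operatorname{poly}(\lambda/\zeta)$, processor $i$ holds a vector within $e^{\pm\eta}$ of a positive multiple of $x_i$, and its links are no longer in use.*

*Proof.* *Parameters.* Choose $c_1=\operatorname{poly}(\lambda)$, with $c_1\ge\lambda$, so that Lemma 1.4.7 takes at most $c_1(\ell+\bar D)$ rounds for every length $\ell$. Use at most $g=\lceil c_1/\zeta\rceil$ windows, of length at most $\lceil L/g\rceil$. Set

$$\beta=(44D\sigma^6)^{-g},\qquad t_*=\Big\lceil\log_2\frac4{\eta\beta}\Big\rceil,\qquad \xi=\frac{\eta\beta}{68Lt_*}.$$

Both $t_*$ and $\log(1/\xi)$ are $\operatorname{poly}(\lambda/\zeta)$. Choose $c_2=\operatorname{poly}(\lambda/\zeta)$ so that Lemma 1.4.6, with error $\xi$, takes at most $c_2(\ell+\bar D)$ rounds for every length $\ell$.

Now fix $\ell=\lceil\zeta L/(c_2t_*)\rceil$, and cut each window into as few segments of length at most $\ell$ as possible. Then $h\le\min(L,\,g+c_2t_*/\zeta)$. Build their summaries with $\delta=1/(100h(m+1)^2)$. By Lemma 1.4.5, $\|T_k-\tilde T_k\|\le1/(2h)$, and both matrices are contractions.

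*Accuracy.* Expand the product $T_k\cdots T_1$ using $T_j=\tilde T_j+(T_j-\tilde T_j)$. In exact arithmetic, $y_k^t$ collects the terms with $t$ differences. Hence

$$y_k=\sum_{t\ge0}y_k^t,\qquad \|y_k^t\|\le\binom kt(2h)^{-t}\le2^{-t}.$$

Stopping at $t_*$ costs at most $\eta\beta/4$.

Round each computed $y_k^t$ with error at most $\xi$. With Lemma 1.4.6, each step then adds error at most $2\xi$. Let $e_k$ be the sum over $t\le t_*$ of the norms of the errors in $y_k^t$. We have $e_0\le\xi$ and

$$e_k\le\Big(1+\frac1{2h}\Big)e_{k-1}+2(t_*+1)\xi,$$

so $e_k\le16Lt_*\xi$. In particular, every input to Lemma 1.4.6 has norm at most $2$. After Step 3 of the algorithm, the total error at each processor is at most $\eta\beta/4+17Lt_*\xi=\eta\beta/2$.

The exact vector at processor $i\ge1$ is a multiple of $w_ix_i$. It is obtained from $y_0$ by at most $g$ products over windows or initial parts of windows, separated by matrices $\Gamma_k$. By Lemma 1.4.1, its entries are at least $\beta$. This proves the relative error bound.

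*Timing.* A window starting at position $a$ has all its matrices by time $a+\lceil L/g\rceil$. By Lemmas 1.4.5 and 1.4.7, its balancing and summaries are ready by time $a+\tau_0$, where

$$\tau_0=\mathcal O(\zeta L)+\bar D\operatorname{poly}(\lambda/\zeta).$$

Let $S=\bar D\operatorname{poly}(\lambda/\zeta)$ be the time to send one rounded vector over one link. A segment can relay a wave and then process it accurately within $\Pi=\ell+S+c_2(\ell+\bar D)$ rounds. Let $b_k$ be the right end of segment $k$, with $b_0=0$. We schedule the computation of $y_k^t$ for time

$$\tau_0+b_k+kS+t\Pi.$$

This leaves $b_k-b_{k-1}+S$ rounds for each relay. Waves enter a segment $\Pi$ rounds apart, so the work on one wave finishes before the next enters. The schedule is therefore feasible, and segment $k$ finishes by time

$$b_{k-1}+\tau_0+hS+(t_*+2)\Pi\le b_{k-1}+\mathcal O(\zeta L)+\bar D\operatorname{poly}(\lambda/\zeta).\qquad\blacksquare$$

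### 1.5.2 Convergence in Trees

We can now state the main result.

**Theorem 1.5.2.** *There is an absolute constant $c$ with the following property. Suppose that:*

- *A factor tree has $n$ nodes, diameter $d$, and variables of cardinality $D$.*
- *Every kernel is positive, with range at most $\rho$.*
- *Every edge carries $B\ge1$ bits per round in each direction.*

*Then for all $\varepsilon,\zeta\in(0,1]$, there is a deterministic $\varepsilon$-accurate algorithm that takes at most*

$$(1+\zeta)\,d+\Big\lceil\frac DB\Big\rceil\Big(\frac{\log_2(nD\rho/\varepsilon)}{\zeta}\Big)^{c}$$

*rounds.*

*Proof.* Let $\Lambda=\log_2(nD\rho/\varepsilon)$, $\eta=\varepsilon/(4n\rho D)$, and $\kappa=\eta/(32\rho D^2)$. By Lemma 1.2.1, it suffices to deliver an $\eta$-consistent family of messages.

Root the tree at a center, so that its depth is $d'=\lceil d/2\rceil$. At each internal node, call the edge to one child with a largest subtree *heavy*, and the edges to the other children *light*. The heavy edges form disjoint paths; we regard a node on no heavy edge as a path of length zero. Crossing a light edge downward at least halves the subtree size. Thus a path from the root has at most $\log_2n$ light edges. We compute all upward messages, and then all downward messages.

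*Reduction to chains.* In either pass, consider the consecutive nodes of a heavy path that send a message in the direction of the pass. Call the inputs to these messages from outside the path *side messages*. The first node computes its update directly, and raises all entries below $\kappa$ to $\kappa$ to form $x_0$. Each later node forms a matrix from its side messages:

- A function node sums its kernel against the side messages and divides by $\max\psi_f$. This gives $A_i$ with entries in $[1/\rho,1]$.
- A variable node forms the product $\varphi$ of its side messages, scaled to have largest entry one. It sets $A_i=(1-\kappa)\operatorname{diag}(\varphi)+\kappa\mathbf 1\mathbf 1^T$.

Apply Lemma 1.5.1 with $\sigma=1/\kappa$, accuracy $\eta/32$, and a parameter $\zeta'$ chosen below. Then $\lambda=\mathcal O(\Lambda)$. Each node normalizes its result, rounds it within $e^{\pm\eta/32}$, and sends it over the corresponding edge, where it is normalized again. This takes $\mathcal O(\Lambda)$ bits per entry. Downward messages on light edges are computed directly from their inputs, and rounded with $\ell_1$ error at most $\eta$.

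*Consistency.* Let $\hat m_i$ be the message delivered by node $i$ of a chain. It is within $e^{\pm\eta/16}$ of a multiple of $x_i$. For $i=0$, consistency follows because raising the small entries costs at most $2\kappa D$ in $\ell_1$.

For $i\ge1$, the vector $\hat m_i$ is within $e^{\pm\eta/8}$ of a multiple of $A_i\hat m_{i-1}$. It is therefore within $\ell_1$ distance $\eta/2$ of the normalization of $A_i\hat m_{i-1}$. At a function node, this normalization is exactly the Sum-Product update. At a variable node, $\hat m_{i-1}$ comes from a function node, and so has entries at least $1/(2\rho D)$. Thus $\|(1-\kappa)\varphi\,\hat m_{i-1}\|_1\ge1/(4\rho D)$. Adding $\kappa\mathbf 1$ changes the normalized vector by at most $8\kappa\rho D^2=\eta/4$. The family is $\eta$-consistent.

*Timing.* Let $W=\mathcal O(\zeta'd)+\bar D\operatorname{poly}(\Lambda/\zeta')$ bound the delay in Lemma 1.5.1 plus the time for two message transmissions.

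Define the rank of a heavy path as the largest number of light edges on a downward path from its top. We claim that a node at depth $k$, on a path of rank $r$, delivers its upward message by time $d'-k+(r+1)W$. Its side messages come from paths of smaller rank, so by induction they arrive by time $d'-k+rW$. These deadlines increase by one with each step up the path, which is exactly the hypothesis of Lemma 1.5.1. The claim follows. The upward pass takes at most $d'+(1+\log_2n)W$ rounds.

Restart the clock for the downward pass. All matrices are now known in advance, and a heavy path starts when its top node hears from its parent. By induction, a top node at depth $k$, with $r$ light edges above it, can start by time $k+rW$. This pass also takes at most $d'+(1+\log_2n)W$ rounds.

The total is at most $d+1+2(1+\log_2n)W$. Taking $\zeta'$ to be a sufficiently small constant times $\zeta/\log_2n$ completes the proof. ■

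When the evidence is generated by the model, the positivity assumption can be dropped.

**Corollary 1.5.3.** *Let $\mathrm P(x,y)=\prod_v\mathrm P(x_v\mid x_{\mathrm{pa}(v)})\,\mathrm P(y_v\mid x_v)$ be a finite Bayesian network whose factor graph is a tree. Its tables may contain zeros. If $y$ is drawn from the model, then with probability at least $1-\varepsilon$, all posterior marginals are obtained within total variation distance $\varepsilon$ in*

$$(1+\zeta)d+\lceil D/B\rceil\big(\log_2(nD/\varepsilon)/\zeta\big)^{\mathcal O(1)}$$

*rounds.*

*Proof.* Let $\kappa=\varepsilon^2/(4n)$. Mix each table for $x_v$ with the uniform distribution, and mix each $\mathrm P(y_v\mid x_v)$ with its average over $x_v$, using weight $\kappa$ in both cases. The resulting kernels have range at most $D/\kappa$. Coupling the two networks table by table shows that their joint laws are within total variation distance $n\kappa$. Their posteriors given $y$ are thus within $2n\kappa$ in expectation. By Markov's inequality, they are within $\varepsilon/2$ with probability at least $1-\varepsilon$. Apply Theorem 1.5.2 to the modified network, with accuracy $\varepsilon/2$. ■

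### 1.5.3 Advantages and Shortcomings

The savings do not depend on large local computations. Besides evaluating Sum-Product updates and forming one matrix $A_i$ per pass, a node performs $\operatorname{poly}(\Lambda/\zeta)$ matrix-vector products, sparse matrix products, and sparsifications. The products cost $D^2\operatorname{poly}(\Lambda/\zeta)$ operations. The theorem allows any valid choice of sparsifiers. The randomized algorithm of [7] finds one in nearly linear time with high probability. Its output can be checked with $\mathcal O(D^3)$ operations and recomputed if necessary, so randomness need not affect correctness or the number of rounds.

On the other hand, the exponent $c$ is large, and we have not tried to reduce it. The result is asymptotic, and we make no claim about performance at practical problem sizes. Also, $K$-Projected BP is exact when it can transmit real numbers, whereas Pipelined BP works to a prescribed accuracy.

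## 1.6 Conclusion

We have determined the worst-case number of rounds needed for inference in a factor tree over limited links. It is $(1+\zeta)d+D/B$, up to factors polynomial in the logarithms of the parameters and in $1/\zeta$ on the second term. In contrast, $K$-Projected BP can take time proportional to the product of diameter and message length. The matrix chain problem over $\mathbb F_2$ also requires this product when $d\le D$ [6]. Positivity makes the difference, since it permits both the balancing and the sparse summaries.

Two questions remain open. The first is whether the dependence on $\log\rho$ can be removed for worst-case evidence, which would cover hard constraints and suggest a corresponding result for Max-Product. The second concerns graphs with cycles. Claim 1.3.2 excludes our bound for the true marginals there. It does not exclude reaching a contractive Sum-Product fixed point in a number of rounds close to the sum of $D/B$ and the convergence time of Sum-Product.

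## REFERENCES

[1] F. R. Kschischang, B. J. Frey, and H.-A. Loeliger, "Factor graphs and the sum-product algorithm," *IEEE Transactions on Information Theory*, vol. 47, no. 2, pp. 498–519, 2001.

[2] M. Çetin, L. Chen, J. W. Fisher III, A. T. Ihler, R. L. Moses, M. J. Wainwright, and A. S. Willsky, "Distributed fusion in sensor networks," *IEEE Signal Processing Magazine*, vol. 23, no. 4, pp. 42–55, 2006.

[3] N. Noorshams and M. J. Wainwright, "Stochastic belief propagation: A low-complexity alternative to the sum-product algorithm," *IEEE Transactions on Information Theory*, vol. 59, no. 4, pp. 1981–2000, 2013.

[4] "Resource efficient belief propagation algorithms," Chapter 1 of the source manuscript.

[5] S. Hassan, S. Särkkä, and Á. F. García-Fernández, "Temporal parallelization of inference in hidden Markov models," *IEEE Transactions on Signal Processing*, vol. 69, 2021. arXiv:2102.05743.

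[6] M. Langberg, S. Li, S. V. Mani Jayaraman, and A. Rudra, "Topology dependent bounds for FAQs," in *Proceedings of PODS*, 2019. arXiv:2003.05575.

[7] A. Ahmadinejad, J. Peebles, E. Pyne, A. Sidford, and S. Vadhan, "Singular value approximation and sparsifying random walks on directed graphs," in *Proceedings of FOCS*, 2023. arXiv:2301.13541.

[8] R. Peng and D. A. Spielman, "An efficient parallel solver for SDD linear systems," in *Proceedings of STOC*, 2014.

[9] A. Ahmadinejad, J. Kelner, J. Murtagh, J. Peebles, A. Sidford, and S. Vadhan, "High-precision estimation of random walks in small space," in *Proceedings of FOCS*, 2020.

[10] L. Chen, W. M. Hoza, X. Lyu, A. Tal, and H. Wu, "Weighted pseudorandom generators via inverse analysis of random walks and shortcutting," in *Proceedings of FOCS*, 2023.

[11] A. Ahmadinejad, A. Jambulapati, A. Saberi, and A. Sidford, "Perron-Frobenius theory in nearly linear time: Positive eigenvectors, M-matrices, graph kernels, and other applications," in *Proceedings of SODA*, 2019.

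[12] J.-L. Lions, Y. Maday, and G. Turinici, "Résolution d'EDP par un schéma en temps « pararéel »," *Comptes Rendus de l'Académie des Sciences, Série I*, vol. 332, pp. 661–668, 2001.

[13] D. D. Sleator and R. E. Tarjan, "A data structure for dynamic trees," *Journal of Computer and System Sciences*, vol. 26, no. 3, pp. 362–391, 1983.

[14] A. T. Ihler, J. W. Fisher III, and A. S. Willsky, "Loopy belief propagation: Convergence and effects of message errors," *Journal of Machine Learning Research*, vol. 6, pp. 905–936, 2005.

[15] A. A. Razborov, "On the distributional complexity of disjointness," *Theoretical Computer Science*, vol. 106, no. 2, pp. 385–390, 1992.
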